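\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{Finitely Many Control Directions Suffice for Non-Square Systems with Arbitrarily Fast Actuator Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fault-tolerant controllers for multivariable systems usually assume that a known allocation matrix is compatible with the unknown gain matrix. We study how much knowledge this requires when the effectiveness $\rho_j(t)\in[0,1]$ of each actuator is an arbitrary measurable signal. For $n$ outputs and $m\ge n$ actuators, we prove that there is a finite library of allocation matrices with the following property. Every constant gain $G$ has a member $A$ for which $\dot e=-G\rho(t)A^Te$ has bounded overshoot and decays at a rate proportional to the least singular value of $G\rho(t)$, with constants depending only on $n$ and $m$. For fixed $n$, with rank-preserving outages allowed, the smallest stabilizing library carries between $(2^{n-1}-1)m\log_2m$ and $n3^{n-1}m\log_2m$ bits, up to terms linear in $m$. For $n\ge3$, the auxiliary-matrix controllability conditions in current use cannot certify even a countable library. As an application, one state feedback achieves prescribed performance for strict-feedback systems with unknown, uniformly continuous gains, under a uniform rank condition alone.
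\end{abstract}

\section{Introduction}
High-gain and prescribed performance control (PPC) need very little information about a plant \cite{BR08,BIR}. With a single input, the only fact needed about the gain is its sign. This one bit remains valid however much effectiveness the actuator loses, and however quickly the loss varies.

With several inputs, it is less clear what should replace the sign. A classical assumption is that the gain matrix $G$ has a definite symmetric part \cite{XI03}, and it is still in use \cite{DGB}. Actuator faults multiply $G$ by a diagonal matrix $\rho(t)$ and can destroy this property. Weaker conditions with an unknown auxiliary matrix were therefore introduced in \cite{HS23,ZHS}. Zhou, Zhao, Song and Chen \cite{ZZSC} extended them to non-square gains. They feed the error back through a known allocation matrix $A$ and require
\begin{equation}\label{aux}
PG\rho A^T+A\rho G^TP\quad\text{to be uniformly sign-definite}
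\end{equation}
for some unknown, possibly time-varying, positive definite $P$.

All these conditions presuppose a suitable $A$, and leave open how much must be known about $G$ to choose one. If $G$ is known exactly, then $A=G$ works; see, e.g., \cite{Ber}. If there are no faults, finitely many bits suffice: there is a finite \emph{unmixing set} that contains, for every invertible $G$, a matrix $A$ with $-GA^T$ Hurwitz \cite{BW84,Mar91,IL92}. That theorem concerns the eigenvalues of one matrix. Under intermittent faults one must instead control arbitrarily long products of oblique projections, uniformly over gains whose columns may be nearly dependent in many ways at once. Stability for every constant fault is not enough, as Section~\ref{ex2} shows. Estimates independent of angles are known for products of \emph{orthogonal} projections \cite{KKM}, but these correspond to $A=G$.

In this paper we show that finitely many bits still suffice. To our knowledge, this is the first finite unmixing theorem for faults of unrestricted speed and depth. The contributions are as follows.
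\begin{enumerate}
\item One finite library serves all constant gains and all measurable effectiveness signals (Theorem~\ref{T1}). The overshoot bound is independent of the gain and the fault, and the decay rate is linear in the remaining control authority.
\item For fixed $n\ge2$ and $m\to\infty$, with outages allowed, the number of bits needed is $2^{\Theta(n)}m\log m$ (Theorems~\ref{T1} and~\ref{T2}). The signs of all minors of $G$ carry only $O(n^2m\log m)$ bits.
\item For $n\ge3$ and any given $A$, almost every $G$ violates (\ref{aux}) under some partial loss of effectiveness (Theorem~\ref{T3}). We therefore replace the auxiliary matrix by an auxiliary norm.
\item For strict-feedback systems with uniformly continuous gains, the library yields PPC with a bounded Lipschitz input under a uniform rank condition (Theorem~\ref{T4}).
\end{enumerate}

The proofs borrow several classical ideas: Lyapunov norms for linear inclusions \cite{MP89}, Fourier--Motzkin elimination, graded diagonal scaling \cite{FF58}, Lipschitz envelopes \cite{McS}, and the approximation of triangular transport maps by gradients \cite{CGS}. The new step is the two-point estimate of Lemma~\ref{L1}, which survives the elimination of a variable with constants independent of the gain.

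\emph{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|\cdot|_\infty$ is the maximum norm. For $B\in\R^{n\times m}$, $\smin(B)=\min_{|p|=1}|B^Tp|$. The columns of $G$ and $A$ are $g_j$ and $a_j$. The subdifferential of a norm $V$ is $\partial V$. Constants in $O_n(\cdot)$ depend only on $n$.

\section{Problem Statement}
Consider the strict-feedback system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=f_i(X_i,t)+G_i(X_i,t)x_{i+1},\quad i=1,\dots,N-1,\\
\dot x_N&=f_N(X_N,t)+G_N(X_N,t)\big(\rho(t)u+\upsilon(t)\big),
\end{aligned}
\end{equation}
where $x_i\in\R^{n_i}$, $X_i=(x_1,\dots,x_i)$, $u\in\R^{n_{N+1}}$ and $n_1\le\dots\le n_{N+1}$. The functions $f_i$, which include disturbances, and the gains $G_i$ are unknown. The bias $\upsilon$ is bounded and measurable. A \emph{fault} is any measurable $\rho=\diag(\rho_j)$ with $0\le\rho_j(t)\le1$, so total outages are allowed.

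Given a reference $y^*$, the objective is to keep all signals bounded and to ensure
\begin{equation}\label{ppb}
\psi_j^-(t)<x_{1j}(t)-y_j^*(t)<\psi_j^+(t),\qquad t\ge0,\quad j=1,\dots,n_1.
\end{equation}

\begin{assumption}\label{A1}
The state is measured. The known functions $y^*$ and $\psi_j^\pm$ are bounded and Lipschitz, $\inf_t(\psi_j^+-\psi_j^-)>0$, and (\ref{ppb}) holds at $t=0$.
\end{assumption}

\begin{assumption}\label{A2}
On every set $\Omega\times[0,\infty)$ with $\Omega$ compact, $f_i$ and $G_i$ are bounded, measurable in $t$ and Lipschitz in $X_i$, and $G_i$ is uniformly continuous. On each such set, $\smin(G_i)$ for $i<N$ and $\smin(G_N\rho)$ have an unknown positive lower bound.
\end{assumption}

At high gain, each stage of (\ref{sys}) leads to the loop
\begin{equation}\label{loop}
\dot e=G\rho(t)u,\qquad u=-\kappa A^Te,\qquad \kappa>0,
\end{equation}
with constant $G,A\in\R^{n\times m}$ and $1\le n\le m$. Our main results concern this loop.

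\begin{definition}\label{D1}
A matrix $A$ with $|a_j|\le1$ is a \emph{control direction} for $G$ with margin $\delta\in(0,1]$ if there is a norm $V$ such that $|e|\le V(e)\le|e|/\delta$ and
\begin{equation}\label{cd}
(g_j^Tp)(a_j^Te)\ge\delta\,|g_j^Tp|\,V(e)\qquad\text{for all }j,\ e\in\R^n,\ p\in\partial V(e).
\end{equation}
\end{definition}

Like $P$ in (\ref{aux}), the auxiliary norm $V$ is used only in the analysis. Condition (\ref{cd}) holds for each actuator separately and does not involve $\rho$. For lower bounds we ask much less of a library.

\begin{definition}\label{D2}
$A$ \emph{serves} $G$ if all solutions of (\ref{loop}) with $\kappa=1$ tend to zero for every periodic, piecewise constant fault with $\operatorname{rank}G\rho(t)=n$ for all $t$. A set $\mathcal A\subset\R^{n\times m}$ is \emph{sufficient} if every $G$ of rank $n$ is served by a member of $\mathcal A$.
\end{definition}

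\section{Main Results}
\subsection{A Finite Library of Control Directions}

\begin{theorem}\label{T1}
For all $1\le n\le m$ there are $\delta>0$ and a finite set $\mathcal A\subset\R^{n\times m}$, with
\begin{equation}\label{upper}
\log_2\#\mathcal A\le n3^{n-1}m\log_2m+O_n(m),
\end{equation}
such that every $G\in\R^{n\times m}$ has a control direction $A\in\mathcal A$ with margin $\delta$. For this $A$, every $\kappa>0$ and every fault $\rho$, the following hold.
\begin{enumerate}
\item[(i)] The solutions of (\ref{loop}) satisfy, for $t\ge s$,
\begin{equation}\label{rate}
|e(t)|\le\delta^{-1}\exp\Big(-\kappa\delta\int_s^t\smin(G\rho(\tau))\,d\tau\Big)|e(s)|.
\end{equation}
In particular, $\mathcal A$ is sufficient.
\item[(ii)] If some feedback $u=F(t)e$ with bounded measurable $F$ makes $\dot e=G\rho(t)u$ uniformly exponentially stable, then so does $u=-\kappa A^Te$.
\end{enumerate}
\end{theorem}

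\begin{remark}
In (ii), $F$ may be designed with knowledge of $G$ and of the entire future of $\rho$. The dependence on $\smin$ in (i) is best possible. Indeed, let $\rho$ be constant, and let a controller with $|u|\le\kappa|e|$ achieve $|e(t)|\le C\exp(-\lambda t)|e(0)|$. Take for $e(0)$ a unit vector $p$ minimizing $|\rho G^Tp|$. Integrating $p^T\dot e$ gives $\lambda\le C\kappa\,\smin(G\rho)$.
\end{remark}

The proof sorts the gains into finitely many classes. Within a class, we transport the hyperplanes $g_j^\perp$ to those of one fixed member by a triangular map. Graded scaling turns this map into a gradient, and polarity gives $V$.

\subsection{Triangular Transport}

\begin{lemma}\label{L1}
Let $n\ge0$ and $M\ge1$. The $M$-tuples of vectors in the closed unit ball of $\R^n$ can be divided into finitely many classes, each with its own orthonormal coordinates, so that the following holds. For every tuple $(\hat g_j)$ there are $K\ge1$ and $\mu\in(0,1]$ such that every $(g_j)$ in the same class admits a map $T:\R^n\to\R^n$ and functions $U_k(p_k,\dots,p_n)$, $k=1,\dots,n$, with these properties.
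\begin{enumerate}
\item[(a)] $|T|\le K$, and $T(cp)=T(p)$ for $c>0$.
\item[(b)] For all $j$, $\varsigma=\pm1$ and $p,p'\in\R^n$,
\[
\varsigma g_j^Tp>K|p-p'|\quad\Longrightarrow\quad\varsigma\hat g_j^TT(p)\ge|T(p)-T(p')|+\mu .
\]
\item[(c)] $U_k$ is nonnegative, positively homogeneous of degree one and $K$-Lipschitz. Its left partial derivative in $p_k$ is $T_k(p)$, and $U_k\ge|p_k|-K|(p_{k+1},\dots,p_n)|$.
\end{enumerate}
\end{lemma}

\emph{\textbf{Proof:}} We use induction on $n$, for all $M$ at once. The case $n=0$ is trivial. Let $n\ge1$.

\emph{\textbf{Step 1:} The classes.} Fix $M(n-1)+1$ unit vectors, any $n$ of which are independent, and complete each to an orthonormal basis. By compactness there is $S\ge1$ such that, for each $g$, at most $n-1$ of these vectors $v$ satisfy $|v^Tg|<|g|/S$. Hence some $v$ satisfies $|v^Tg_j|\ge|g_j|/S$ for all $j$. Record the first such $v$ and the signs, in $\{-1,0,1\}$, of the \emph{pivots} $v^Tg_j$.

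A zero pivot means $g_j=0$, for which (b) is vacuous, so we discard that index. Since (b) covers both signs, we may reverse the vectors with negative pivots. Write $p=(x,q)$, with $x$ the coordinate along $v$. Then
\[
g_j^Tp=\lambda_j\big(x-s_j(q)\big),\qquad0<\lambda_j\le1,
\]
where $s_j$ is a linear form of norm at most $S$. Put $\lambda_0=1$, $D_{jk}=s_k-s_j$ and $\epsilon=1/(100S)$. The \emph{derived tuple} consists of the forms
\begin{equation}\label{der}
\epsilon\lambda_iD_{jk},\qquad\epsilon\lambda_i\lambda_jD_{jk},\qquad\epsilon(\epsilon\lambda_jD_{jk}-D_{ik})
\end{equation}
on $\R^{n-1}$. Here $i,j,k$ range over the remaining indices, and $i=0$ is also allowed in the first two families. These forms have norm at most one. Pad the list with zeros to length $5M^3$.

Two tuples are in the same class if they have the same record and their derived tuples are in the same class. There are finitely many classes. The derived class supplies the coordinates for $q$.

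Let hats denote the corresponding quantities for $(\hat g_j)$. The induction hypothesis for the derived tuples gives a map $Y$, functions $U_2,\dots,U_n$, and constants that we call $K,\mu$. We write $y=Y(q)$, $y_0=Y(q_0)$, and so on. All constants below depend only on $(\hat g_j)$.

\emph{\textbf{Step 2:} Two comparison estimates.} A \emph{probe} is a triple $\pi=(i,q_0,q_1)$ consisting of a remaining index and two points of $\R^{n-1}$. Define
\[
\xi_\pi^\pm=\hat s_i(y_0)\pm\frac{2|y_0-y_1|+\mu}{\hat\lambda_i},\qquad
r_\pi(q)=|q-q_0|+\frac{|q_0-q_1|}{\lambda_i},\qquad s_\pi=s_i .
\]
Let $(\lambda,\hat\lambda)$ be either $(1,1)$ or $(\lambda_j,\hat\lambda_j)$. We claim that
\begin{equation}\label{cA}
\epsilon\lambda D_{jk}(q)>Kr_\pi(q)\quad\Longrightarrow\quad
\hat D_{jk}(y)>0\ \text{ and }\ |\xi_\pi^\pm-\hat s_i(y)|\le\frac{\hat\lambda\hat D_{jk}(y)}{20}.
\end{equation}
Property (b) for $\epsilon\lambda D_{jk}$ at $(q,q_0)$ gives $|y-y_0|+\mu\le\epsilon\hat\lambda\hat D_{jk}(y)$. Thus $\hat D_{jk}(y)>0$ and
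\[
\hat D_{jk}(y_0)\le\hat D_{jk}(y)+2S|y-y_0|\le2\hat D_{jk}(y).
\]
Also $\epsilon\lambda D_{jk}(q_0)\ge\epsilon\lambda D_{jk}(q)-|q-q_0|>K|q_0-q_1|/\lambda_i$. So (b) for $\epsilon\lambda_i\lambda D_{jk}$ at $(q_0,q_1)$ gives $|y_0-y_1|+\mu\le2\epsilon\hat\lambda_i\hat\lambda\hat D_{jk}(y)$. Altogether $|\xi_\pi^\pm-\hat s_i(y)|\le(S+4)\epsilon\hat\lambda\hat D_{jk}(y)$, which proves (\ref{cA}).

Put $\Lambda=2K/\epsilon$. For any two probes and any $q$,
\begin{equation}\label{cB}
\xi_{\pi'}^-\le\xi_\pi^+\quad\Longrightarrow\quad s_{\pi'}(q)-s_\pi(q)\le\tfrac12\Lambda\big(r_\pi(q)+r_{\pi'}(q)\big).
\end{equation}
Indeed, let $\pi,\pi'$ have indices $k,i$. If the conclusion fails, then (\ref{cA}) applies to both probes with the form $D_{ki}$ and $\lambda=1$. It gives $\xi_{\pi'}^--\xi_\pi^+\ge0.9\hat D_{ki}(y)>0$.

\emph{\textbf{Step 3:} Construction.} Let $H=SK+(4K+2)/\min_{i\ge0}\hat\lambda_i$, so that $|\xi_\pi^\pm|<H$ for all probes. For $\zeta\in[-H,H]$ set
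\begin{align*}
X_\zeta^+(q)&=\min\Big\{(S+1)|q|,\ \inf_{\xi_\pi^+\ge\zeta}\big(s_\pi(q)+\Lambda r_\pi(q)\big)\Big\},\\
X_\zeta^-(q)&=\max\Big\{-(S+1)|q|,\ \sup_{\xi_\pi^-\le\zeta}\big(s_\pi(q)-\Lambda r_\pi(q)\big)\Big\}.
\end{align*}
Both are nondecreasing in $\zeta$ and $(S+\Lambda)$-Lipschitz in $q$. They are positively homogeneous in $q$, because dilating a probe does not change $\xi_\pi^\pm$. Moreover,
\begin{equation}\label{caps}
X_\zeta^+\ge-S|q|,\qquad X_\zeta^-\le S|q|,\qquad X_\zeta^-\le X_\zeta^+,
\end{equation}
where the last inequality uses (\ref{cB}). Interpolate between them by
\[
X_\zeta=\frac{H+\zeta}{2H}X_\zeta^++\frac{H-\zeta}{2H}X_\zeta^- .
\]
Monotonicity of $X^\pm_\zeta$ gives, for $\zeta_1<\zeta_2$,
\begin{equation}\label{spread}
X_{\zeta_2}-X_{\zeta_1}\ge\frac{\zeta_2-\zeta_1}{2H}\big(X_{\zeta_2}^+-X_{\zeta_1}^-\big)\ge0 .
\end{equation}
Define $T=(T_1,Y)$ and $U_1$ by
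\[
T_1(x,q)=-H+\operatorname{meas}\{\zeta:X_\zeta(q)<x\},\qquad
U_1(x,q)=\frac12\int_{-H}^H|x-X_\zeta(q)|\,d\zeta .
\]
Since $H\ge1$ and $|X_\zeta(q)|\le(S+1)|q|$, properties (a) and (c) hold with a larger constant. By (\ref{spread}),
\begin{equation}\label{side}
\zeta<T_1(x,q)\Rightarrow X_\zeta(q)\le x,\qquad\zeta>T_1(x,q)\Rightarrow X_\zeta(q)\ge x .
\end{equation}

\emph{\textbf{Step 4:} Property (b).} We treat $\varsigma=1$. The other case follows by reversing the $x$ and $\zeta$ axes. This interchanges the two envelopes, negates the forms (\ref{der}), and preserves (\ref{side}).

Put $L=S+\Lambda+1$ and $K'=4L(1+20H/\mu)/\epsilon$. Let $p=(x,q)$ and $p'=(x',q')$ satisfy
\begin{equation}\label{hyp}
\lambda_jh>K'|p-p'|,\qquad h=x-s_j(q).
\end{equation}
Write $\xi=T_1(p)$, $\xi'=T_1(p')$ and $E=\xi-\hat s_j(y)$. Then $\hat g_j^TT(p)=\hat\lambda_jE$.

Consider first the probe $\pi=(j,q,q')$. If $\xi<\xi_\pi^+$, then (\ref{side}) at $\zeta=\xi_\pi^+$ gives
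\[
x\le X_\zeta^+(q)\le s_j(q)+\Lambda|q-q'|/\lambda_j,
\]
contrary to (\ref{hyp}). Hence
\begin{equation}\label{tang}
\hat\lambda_jE\ge2|y-y'|+\mu .
\end{equation}
Next we show that
\begin{equation}\label{norm}
|\xi-\xi'|\le\hat\lambda_jE/4 .
\end{equation}
Suppose not. Choose $\zeta_1<\zeta_2$ strictly between $\xi$ and $\xi'$, both within $\hat\lambda_jE/4$ of $\xi$, with $\zeta_2-\zeta_1=\hat\lambda_jE/5\ge\mu/5$. By (\ref{side}), $p$ and $p'$ lie weakly on opposite sides of the graph of $X_{\zeta_l}$ for $l=1,2$. Thus $|X_{\zeta_l}(q)-x|\le L|p-p'|$, and (\ref{spread}) gives $X_{\zeta_2}^+(q)-X_{\zeta_1}^-(q)\le20HL|p-p'|/\mu$. By (\ref{hyp}),
\begin{equation}\label{pinch}
x-\gamma<X_{\zeta_1}^-(q)\le X_{\zeta_2}^+(q)<x+\gamma,\qquad\gamma=\frac{\epsilon\lambda_jh}{4}\le\frac{h}{400S}.
\end{equation}

If $X_{\zeta_2}^+(q)=(S+1)|q|$ or $X_{\zeta_1}^-(q)=-(S+1)|q|$, then (\ref{caps}) and (\ref{pinch}) give $|q|<2\gamma$ and $x<S|q|+\gamma$. This leads to $h<5S\gamma$, which is false. So there are probes $\pi,\pi'$, with indices $k,i$, such that at the point $q$
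\[
\xi_\pi^+\ge\zeta_2,\qquad\xi_{\pi'}^-\le\zeta_1,\qquad s_k+\Lambda r_\pi<x+\gamma,\qquad s_i-\Lambda r_{\pi'}>x-\gamma .
\]
Thus $s_k-s_i+\Lambda(r_\pi+r_{\pi'})<2\gamma$. Together with (\ref{cB}), this yields
\[
\tfrac12\Lambda(r_\pi+r_{\pi'})<2\gamma,\qquad|s_k-s_i|<2\gamma,\qquad D_{jk}(q)>h-3\gamma>h/2 .
\]
Therefore $\epsilon\lambda_jD_{jk}(q)$ exceeds $2\gamma$, and hence exceeds each of $Kr_\pi$, $Kr_{\pi'}$ and $D_{ik}(q)$.

Put $F=\hat D_{jk}(y)$. Apply (\ref{cA}) to both probes, and apply (b) at $(q,q)$ to the third form in (\ref{der}). We obtain $F>0$ and
\[
\zeta_2\le\hat s_k(y)+\frac{\hat\lambda_jF}{20},\qquad
\zeta_1\ge\hat s_i(y)-\frac{\hat\lambda_jF}{20},\qquad
\hat s_k(y)-\hat s_i(y)\le\frac{\hat\lambda_jF}{100}.
\]
All three inequalities together give $\hat\lambda_jE/5\le0.11\hat\lambda_jF$, that is, $E\le0.55F$. The last two give $\frac54E\ge\zeta_1-\hat s_j(y)\ge0.94F$, so $E>0.75F$. This contradiction proves (\ref{norm}).

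Finally, (\ref{tang}) and (\ref{norm}) give $|T(p)-T(p')|\le\hat\lambda_jE-\mu/2$. This is (b) with constants $K'$ and $\mu/2$. Enlarging $K'$ to cover (a) and (c) completes the induction. \QEDB

\subsection{The Auxiliary Norm and Proof of Theorem~\ref{T1}}\label{pf}

\emph{\textbf{Step 1:} The library.} Condition (\ref{cd}) is invariant under positive scaling of $G$, so assume $|g_j|\le1$. Apply Lemma~\ref{L1} with $M=m$ and choose one representative $(\hat g_j)$ of each class. In the coordinates of the class, put
\[
\eta=\frac{\mu}{4K\sqrt n},\qquad\Sigma=\diag(1,\eta,\dots,\eta^{n-1}),\qquad a_j=\Sigma\hat g_j .
\]
These matrices $A$, one for each class, form $\mathcal A$.

For $G$ in the class, let $U=\sum_k\eta^{n-k}U_k$. Since $U_i$ does not depend on $p_k$ for $i>k$, almost everywhere
\[
\partial_kU=\eta^{n-k}\Big(T_k+\sum_{i<k}\eta^{k-i}\partial_kU_i\Big).
\]
Hence $|\eta^{1-n}\Sigma\nabla U-T|\le2K\eta\sqrt n=\mu/2$. Property (b) with $p'=p$ now gives
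\begin{equation}\label{grad}
\sgn(g_j^Tp)\,a_j^T\nabla U(p)\ge\delta_0:=\eta^{n-1}\mu/2\qquad\text{for almost every $p$ with }g_j^Tp\ne0 .
\end{equation}
By (c), $|p_k|\le\eta^{-n}U(p)+K|(p_{k+1},\dots,p_n)|$. Backward induction on $k$ and the Lipschitz bound give $c|p|\le U(p)\le C|p|$, where $c,C>0$ depend only on the class. Replacing $U(p)$ by $(U(p)+U(-p))/2$ preserves these bounds and (\ref{grad}), so we may take $U$ even.

\emph{\textbf{Step 2:} The norm.} The function $V_0(e)=\max\{p^Te:U(p)\le1\}$ is a norm with $|e|/C\le V_0(e)\le|e|/c$. Let $p$ be a maximizer for $e\ne0$, and suppose $g_j^Tp>0$. By (\ref{grad}), Fubini's theorem and continuity, $U(p-ta_j)\le1-\delta_0t$ for small $t>0$. Therefore
\[
V_0(e)-t\,a_j^Te=(p-ta_j)^Te\le V_0(e)(1-\delta_0t),
\]
that is, $a_j^Te\ge\delta_0V_0(e)$. The case $g_j^Tp<0$ is symmetric. So every maximizer satisfies
\[
(g_j^Tp)(a_j^Te)\ge\delta_0|g_j^Tp|V_0(e).
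\]
This inequality passes to the convex hull of the maximizers, which is $\partial V_0(e)$. Hence $V=CV_0$ satisfies Definition~\ref{D1} with margin $\min(c,\delta_0)/C$. Let $\delta$ be the least of these finitely many margins.

\emph{\textbf{Step 3:} The number of classes.} We use the following form of Warren's bound \cite[Thm.~6.2.1]{Mat}: for $s\ge k\ge2$, any $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(50Ds/k)^k$ sign patterns in $\{-1,0,1\}^s$.

A class is determined by the directions $v$ and the pivot signs at depths $l=0,\dots,n-1$ of the recursion. There are $(2m)^{O_n(1)}$ choices of directions; fix one. Each form in (\ref{der}) is given by one of five formulas in at most three vectors of the previous depth and their pivot signs. The number $E_l$ of possible expressions at depth $l$ thus obeys $E_0=m$ and $E_{l+1}\le40E_l^3$, so $E_l\le(7m)^{3^l}/7$.

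The pivot of each expression is a quotient of polynomials of degree $O_n(1)$ in the entries of $G$. Its denominator is nonzero whenever the expression is used. The class is therefore determined by the signs of $O_n(m^{3^{n-1}})$ polynomials in $nm$ variables, and (\ref{upper}) follows.

\emph{\textbf{Step 4:} Decay.} If $e(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}V(e)=p^T\dot e$ for every $p\in\partial V(e(t))$. This holds because $V(e(\cdot))-p^Te(\cdot)$ has a minimum at $t$. For $e\ne0$, such $p$ satisfy $1\le|p|\le1/\delta$, so $\sum_j\rho_j|g_j^Tp|\ge\smin(G\rho)$.

For later use, consider the more general equation $\dot e=G\rho(o-\kappa A^Te)+d$. By (\ref{cd}),
\begin{equation}\label{diss}
\dot V\le-\smin(G\rho)\big(\kappa\delta V-|o|_\infty\big)+|d|/\delta\qquad\text{whenever }\kappa\delta V\ge|o|_\infty .
\end{equation}
Taking $o=0$ and $d=0$ proves (i).

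For (ii), choose $\tau$ such that the loop with $F$ halves $|e|$ over every interval of length $\tau$. Start it from $e(t)=p$ and integrate $p^T\dot e$. Since $|u|$ is bounded by a constant times $|p|$, there is $\gamma>0$ with
\[
\int_t^{t+\tau}|\rho(s)G^Tp|\,ds\ge\gamma|p|\qquad\text{for all }t,p .
\]
Let $\Phi$ be the transition matrix of (\ref{loop}). Then $p(s)=\Phi(t+\tau,s)^Tp_0$ solves $\dot p=\kappa A\rho G^Tp$. Put $I=\kappa\int_t^{t+\tau}\sum_j\rho_j|g_j^Tp(s)|\,ds$. Since $|p(s)-p_0|\le I$, we have $\kappa\gamma|p_0|\le(1+\kappa\tau|G|)I$.

Let $V^*\le|\cdot|$ be the dual norm of $V$. For $p\ne0$ and $e\in\partial V^*(p)$, we have $V(e)=1$ and $p/V^*(p)\in\partial V(e)$. So (\ref{cd}) gives $V^*(p_0)-V^*(p(t))\ge\delta I$. Hence $\Phi(t+\tau,t)^T$ contracts $V^*$ by a factor at most $1-\delta\kappa\gamma/(1+\kappa\tau|G|)$, for every $t$. This proves (ii). \QEDB

\subsection{The Necessary Size of a Library}
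The repeated elimination in Lemma~\ref{L1} reflects the dynamics. A fault that alternates between two nearly parallel actuators produces a new actuator along their difference, and this effect can be iterated.

\begin{theorem}\label{T2}
Every sufficient set $\mathcal A\subset\R^{n\times m}$ satisfies
\[
\#\mathcal A\ge\prod_{j=1}^m\bigg(1+\binom{j-1}{2^{n-1}-1}\bigg).
\]
In particular, $\log_2\#\mathcal A\ge(2^{n-1}-1)\,m\log_2m-O_n(m)$.
\end{theorem}

Call a finite family of pairs $(g_j,a_j)$ \emph{non-expanding} if every finite product of matrices $\exp(-tg_ja_j^T)$, $t\ge0$, has spectral radius at most one. The same bound then holds for limits of such products, and $a_j^Tg_j\ge0$.

If $A$ serves a matrix $G$ of rank $n$, their columns form a non-expanding family. Indeed, each product is a limit of monodromy matrices of periodic faults in which one $\rho_j$ at a time equals one and the others are small and positive.

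For vectors $a=c(1,\phi)$ and $a'=c'(1,\phi')$ with $cc'\ne0$, define $a*a'=\phi-\phi'$.

\begin{lemma}\label{L2}
Let $g_j,a_j$ have dimension at least two and nonzero first entries. If the pairs $(\diag(1,\varepsilon I)g_j,a_j)$ are non-expanding for a sequence $\varepsilon\downarrow0$, then so are the pairs $(g_i*g_j,a_i*a_j)$.
\end{lemma}

\emph{\textbf{Proof:}} Letting $\varepsilon\downarrow0$ shows that the first entries of $g_j$ and $a_j$ have the same sign. After rescaling time, we may take the pairs to be $g_j^\varepsilon=(1,\varepsilon\theta_j)$ and $a_j=(1,\phi_j)$. For small $\varepsilon$, the projection $\Pi_j=I-g_j^\varepsilon a_j^T/(a_j^Tg_j^\varepsilon)$ onto $a_j^\perp$ is the limit of $\exp(-tg_j^\varepsilon a_j^T)$ as $t\to\infty$.

Parametrize $a_j^\perp$ by $y\mapsto(-\phi_j^Ty,y)$. In these coordinates, $\Pi_i:a_j^\perp\to a_i^\perp$ equals $I-\varepsilon\theta_i(\phi_i-\phi_j)^T+O(\varepsilon^2)$. Hence $\Pi_j\Pi_i$ acts on $a_j^\perp$ as
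\[
I-\varepsilon(\theta_i-\theta_j)(\phi_i-\phi_j)^T+O(\varepsilon^2).
\]
Its $\lfloor t/\varepsilon\rfloor$th power tends to $\exp(-t(\theta_i-\theta_j)(\phi_i-\phi_j)^T)$, while a single passage between hyperplanes tends to $I$. So every product for the new family is a limit of products of the $\Pi_j$, restricted to an invariant hyperplane. Its spectral radius is at most one. \QEDB

\emph{\textbf{Proof of Theorem~\ref{T2}:}} We may assume that $\mathcal A$ is finite and that $m\ge k:=2^{n-1}$. Call a matrix \emph{uniform} if any $n$ of its columns are independent. A matrix serving a uniform $G$ is uniform, as one sees by keeping exactly $n$ actuators on.

For a sequence $\tau$ of $2^l$ distinct indices with halves $\tau',\tau''$, define recursively $a_\tau=a_{\tau'}*a_{\tau''}\in\R^{n-l}$, and likewise $g_\tau$.

\emph{\textbf{Step 1:} Coordinates.} Replacing $\mathcal A$ by $R\mathcal A$, with $R$ invertible, preserves sufficiency. We choose $R$ so that, for every uniform $A\in\mathcal A$, all $a_\tau$ with $l\le n-1$ are defined and have nonzero first entries.

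We maintain the property that any set of at most $n-l$ vectors $a_\tau$ of depth $l$, with disjoint $\tau$, is independent. It holds for $l=0$. At depth $l$, take a generic linear form $f$ as the first coordinate of $\R^{n-l}$. It vanishes on no $a_\tau$. Consider $r\le n-l-1$ pairs $(b_i,b_i')$ of such vectors, all with disjoint index sequences. The corresponding vectors of depth $l+1$ are proportional to $f(b_i')b_i-f(b_i)b_i'\in\ker f$.

These are independent if $f$ vanishes on all $b_i$ and on no $b_i'$. Such an $f$ exists because $b_i'\notin\operatorname{span}(b_1,\dots,b_r)$. They are therefore independent for generic $f$. Later coordinate changes have the form $\diag(I,R')$ and do not affect earlier first entries. This gives $R$.

\emph{\textbf{Step 2:} The library determines many signs.} The same argument gives a uniform $G$ for which all $g_\tau$ are defined. Fix its first $n-1$ rows and let its last row $h$ vary. For $\tau$ of length $k$, the scalar $g_\tau$ is a linear form in $h$ whose support is exactly the index set of $\tau$. For generic $h$, the matrix $G$ is uniform and all these forms are nonzero. Fix such an $h$.

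We claim that, for each $l\le n-1$ and each positive diagonal $D$ of size $n-l$, some uniform $A\in\mathcal A$ makes the depth-$l$ pairs $(Dg_\tau,a_\tau)$ non-expanding. For $l=0$, take a matrix serving $DG$. To pass from $l$ to $l+1$, apply the claim to $\diag(1,\varepsilon D)$. One $A$ occurs for a sequence $\varepsilon\downarrow0$, and Lemma~\ref{L2} applies.

For $l=n-1$, we obtain $A\in\mathcal A$ with $\sgn a_\tau=\sgn g_\tau$ for all $\tau$ of length $k$. So $\#\mathcal A$ is at least the number of regions cut out of $\R^m$ by the hyperplanes $g_\tau=0$.

\emph{\textbf{Step 3:} Counting regions.} Keep one $\tau$ for each $k$-set. Add the coordinates of $h$ one at a time, as in the counting of point configurations \cite{Alon}. The $\binom{j-1}{k-1}$ hyperplanes with largest index $j$ give thresholds for $h_j$. These are linear forms in $(h_1,\dots,h_{j-1})$ with distinct supports, so they are distinct at a generic point of every earlier region. Each such region thus splits into at least $1+\binom{j-1}{k-1}$ regions. \QEDB

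\begin{remark}
An $n\times m$ matrix has at most $(m+1)^n$ minors. By Warren's bound, their signs carry at most $n^2m\log_2m+O_n(m)$ bits. So for $n\ge7$ and large $m$, the signs of all minors of $G$ do not suffice to choose a matrix that serves $G$.
\end{remark}

\subsection{Auxiliary Matrices Are Not Enough}

\begin{theorem}\label{T3}
Let $n\ge3$ and fix $A\in\R^{n\times m}$. For Lebesgue-almost every $G$ there is a piecewise constant fault, with all $\rho_j$ bounded away from zero, for which no bounded Lipschitz positive definite $P(t)$ satisfies (\ref{aux}). Consequently, no countable library contains, for each $G$ of rank $n$, a member satisfying (\ref{aux}) under all such faults.
\end{theorem}

\emph{\textbf{Proof:}} If $\operatorname{rank}A<n$, the quadratic form in (\ref{aux}) vanishes on $\ker A^T$. Otherwise assume that $a_1,\dots,a_n$ are independent. For almost every $G$, the $n\times n$ matrix $M_{ij}=a_i^Tg_j$ is invertible, has no zero entry, and satisfies $M_{12}M_{23}M_{31}\ne M_{21}M_{32}M_{13}$. Suppose that the conclusion fails for such a $G$.

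Given $\varepsilon\in(0,1)$, take a fault with diagonal in $\{\varepsilon,1\}^m$ that runs through all these values on each interval $[k,k+1/k]$. A limit point of $P(k)$ makes (\ref{aux}) definite at all of them simultaneously. Normalize this limit point and let $\varepsilon\to0$ along a subsequence. We obtain a symmetric $P\ne0$ for which every $Pg_ja_j^T+a_jg_j^TP$ is semidefinite.

This forces $Pg_j=d_ja_j$ for $j\le n$, with scalars $d_j$. Symmetry of $P$ gives $d_iM_{ij}=d_jM_{ji}$. If one $d_j$ vanishes, all do, and $P=0$. Otherwise the relations for $(1,2)$, $(2,3)$ and $(3,1)$ multiply to the excluded identity. The last assertion follows because a countable union of null sets is null. \QEDB

\subsection{Controller Design}\label{design}
We return to (\ref{sys}), whose gains may pass through different classes indefinitely. Each stage uses one copy of the module below. Its supervision follows the switching idea of \cite{MD91} and the monitoring functions of \cite{OPH}.

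The module maps a continuous signal $z\in\R^n$ to $\alpha\in\R^m$. Let $A_0,\dots,A_{Q-1}$ and $\delta$ come from Theorem~\ref{T1}, and fix $b\in(0,1]$. For $k\ge1$ put
\[
\Gamma=9/\delta,\qquad\bar h_k=2^{-k}b,\qquad\underline h_k=\Gamma^{-Q}\bar h_k,\qquad\kappa_k=\Gamma^{(Q+1)k}/\underline h_k .
\]
The module starts at level $k=1$ with $\iota=0$, $w=z(0)$, $o=0$ and $h=\underline h_1$. Between events,
\begin{equation}\label{mod}
\alpha=o-\kappa_kA_\iota^T(z-w),\qquad\dot o=-2^ko,\qquad
\dot h=\begin{cases}-2^kh,&h>\underline h_k,\\0,&h=\underline h_k.\end{cases}
\end{equation}
An event occurs when $|z-w|=h$. It is of one of two kinds.
\begin{itemize}
\item \emph{Switch}, if $\Gamma h\le\bar h_k$: set $\iota\leftarrow\iota+1\pmod Q$ and $h\leftarrow\Gamma h$.
\item \emph{Restart}, otherwise: set $w\leftarrow z$, $h\leftarrow\underline h_{k+1}$ and $k\leftarrow k+1$.
\end{itemize}
In both cases $o$ is reset so that $\alpha$ stays continuous. Whatever the plant does, as long as the module runs we have
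\begin{equation}\label{budget}
|z(t)-z(0)|\le\sum_{k\ge1}\bar h_k=b .
\end{equation}

Let $\Psi=\diag((\psi_j^+-\psi_j^-)/2)$. The inputs of the $N$ modules and the control are
\begin{equation}\label{ctrl}
z_1=\Psi^{-1}\big(x_1-y^*-\tfrac12(\psi^++\psi^-)\big),\qquad z_i=x_i-\alpha_{i-1}\ (i\ge2),\qquad u=\alpha_N .
\end{equation}
Module $i$ has dimensions $(n_i,n_{i+1})$. Choose $b<1-|z_1(0)|_\infty$ in the first module and $b=1$ in the others.

\section{Stability Analysis}

\begin{theorem}\label{T4}
Under Assumptions~\ref{A1} and~\ref{A2}, the closed loop of (\ref{sys}) with the controller of Section~\ref{design} has a solution on $[0,\infty)$ with finitely many events on each bounded interval. All signals are bounded, $u$ is Lipschitz, and (\ref{ppb}) holds.
\end{theorem}

\emph{\textbf{Proof:}} We first analyze one module. Suppose that, while it runs,
\begin{equation}\label{one}
\begin{gathered}
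\dot z=d(t)+G(t)\rho(t)\alpha,\qquad|d|\le\bar d,\qquad\smin(G\rho)\ge\sigma_0>0,\\
|G(t)-G(s)|\le\omega\big(|t-s|+|z(t)-z(s)|\big),
\end{gathered}
\end{equation}
where $G$ is bounded and $\omega$ is a modulus of continuity.

\emph{\textbf{Step 1:} The offset stays small.} We have
\begin{equation}\label{inv}
|o|_\infty\le\delta\kappa_kh/4,\qquad\text{and hence}\qquad|\alpha|_\infty\le2\kappa_kh .
\end{equation}
Indeed, $|o|_\infty/h$ does not increase between events. After a switch, $|o|_\infty\le\frac94\kappa_kh=\delta\kappa_k\Gamma h/4$, where $h$ is the old value. After a restart, $|o|_\infty\le2\kappa_k\bar h_k=\frac29\delta\kappa_{k+1}\underline h_{k+1}$.

\emph{\textbf{Step 2:} The level is bounded.} Let $\tau_k=2^{-k}Q\ln\Gamma$. We show that no restart occurs at a level $k$ with
\begin{equation}\label{big}
\omega(\tau_k+2\bar h_k)\le\frac{\delta^2\sigma_0}{32\sqrt m},\qquad\Gamma^{(Q+1)k}\ge\frac{16(\bar d+1)}{\delta^2\sigma_0}.
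\end{equation}
Let $s$ be a time at this level. Suppose that a switch in $[s,s+\tau_k]$ selects a control direction for $G(s)$, with auxiliary norm $V$. Just after the switch, $V(z-w)\le h/9$. Treat $(G(t)-G(s))\rho\alpha$ as an additional disturbance, and note that $\smin(G(s)\rho(t))\ge\sigma_0/2$. Whenever $V\ge h/2$, inequalities (\ref{diss}), (\ref{inv}) and (\ref{big}) give
\[
\dot V\le-\tfrac18\delta\sigma_0\kappa_kh+\tfrac1{16}\delta\sigma_0\kappa_kh+\bar d/\delta\le-1\le\dot h/2 .
\]
Thus $|z-w|\le V\le h/2$, and no further event occurs up to time $s+\tau_k$. Any $Q$ consecutive switches visit the whole library. So $[s,s+\tau_k]$ contains at most $Q$ events of level $k$.

Consider an event of level $k$ at time $t$. Let $t_0\le t$ be the latest event of this level just before which $h=\underline h_k$. The first event of the level has this property. The interval $[t_0,t]$ contains at most $Q(1+(t-t_0)/\tau_k)$ events, and $h$ decays at the full rate between them. Hence
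\[
\Gamma h(t^-)\le\underline h_k\,\Gamma^{Q(1+(t-t_0)/\tau_k)}\exp\big(-2^k(t-t_0)\big)=\bar h_k ,
\]
so the event is a switch.

Since (\ref{big}) holds for large $k$, the level is bounded. By (\ref{inv}), (\ref{one}) and (\ref{mod}), $\alpha$ is bounded and Lipschitz. At any level, $h$ stays in $[\underline h_k,\bar h_k]$, decays at a bounded relative rate, and is multiplied by $\Gamma$ at each switch. So events cannot accumulate in finite time.

\emph{\textbf{Step 3:} The cascade.} Let $[0,t_{\max})$ be the maximal interval on which the closed loop has a solution with locally finitely many events. By (\ref{budget}), all $z_i$ are bounded there and $|z_1|_\infty<1$, which is (\ref{ppb}). In particular, $x_1$ is bounded.

Substituting $x_2=\alpha_1+z_2$ shows that $z_1$ satisfies (\ref{one}) with $G=\Psi^{-1}G_1$ and $\rho=I$. If $N=1$, use the actual fault instead. Hence $\alpha_1$ is bounded and Lipschitz, and $x_1$ is Lipschitz.

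Suppose that $X_{i-1}$ and $\alpha_{i-1}$ are bounded and Lipschitz. Then $x_i=\alpha_{i-1}+z_i$ is bounded, and uniform continuity of $G_i$ gives the modulus in (\ref{one}). The signal $z_i$ satisfies (\ref{one}) with $G=G_i$. For $i<N$ we have $\rho=I$ and $d=f_i+G_iz_{i+1}-\dot\alpha_{i-1}$. For $i=N$ we have the actual fault and $d=f_N+G_N\upsilon-\dot\alpha_{N-1}$. So $\alpha_i$ and $x_i$ are bounded and Lipschitz too.

If $t_{\max}$ were finite, there would be finitely many events and all signals would have limits at $t_{\max}$. The solution could then be continued. Hence $t_{\max}=\infty$. \QEDB

\begin{remark}
If $G$ in (\ref{one}) is constant, the first condition in (\ref{big}) is void. Then
\[
|\alpha|_\infty\le C\max\{1,(\bar d+1)/\sigma_0\},\qquad C=32\Gamma^{2Q+1}/\delta^2 .
\]
By Theorem~\ref{T1}, $C$ depends only on $n$ and $m$. For comparison, take a constant fault with $\smin(G\rho)=\sigma_0$ and a constant disturbance of size $\bar d$ in the weakest direction. Every input that keeps $z$ bounded then has $\sup|\alpha|\ge\bar d/\sigma_0$, even if $G$ and $\rho$ are known.
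\end{remark}

\begin{remark}
Compared with \cite{ZZSC}, Theorem~\ref{T4} needs no given allocation matrix, auxiliary matrix, known sign or known bounding function, and it admits outages. In return, the controller is hybrid, and the gains $G_i$ must be uniformly continuous in time. The library is very large, and the proof gives no useful numerical value of $\delta$. The result shows what is achievable and is not a tuned design.
\end{remark}

\section{Illustrative Examples}
\subsection{Two outputs: the order of the actuators suffices}
Let $g_j=(1,t_j)^T$ with unknown $-1\le t_1\le\dots\le t_m\le1$. Put
\[
\eta=\frac1{2m^2},\qquad a_j=\tfrac12\big(1,\ \eta(2j-m-1)\big)^T,\qquad U(p)=|p_2|+\eta\sum_i|g_i^Tp| .
\]
For almost every $p$ with $p_2>0$, the number $2a_j^T\nabla U/\eta$ differs by at most $1/2$ from $\sum_i\sgn(g_i^Tp)+2j-m-1$. This integer is at least $1$ if $g_j^Tp>0$, and at most $-1$ if $g_j^Tp<0$. As $U$ is even, (\ref{grad}) holds with $\delta_0=\eta/4$. By Section~\ref{pf}, $A$ is a control direction for all these gains, with a margin depending only on $m$.

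Suppose that only two actuators survive, at full effectiveness, and that $|t_i-t_j|=\varepsilon$. Then (\ref{rate}) gives a rate of order $\varepsilon$. The model-based choice $A=G$ gives only order $\varepsilon^2$.

\subsection{Three outputs and four actuators: constant faults are misleading}\label{ex2}
Let $g_j=(1,\varepsilon\theta_j)$ and $a_j=(1,\phi_j)$, where
\[
(\theta_j)=\big((0,0),(2,0),(0,2),(2,3)\big),\qquad(\phi_j)=\big((0,0),(2,0),(0,3),(2,2)\big).
\]
All products $(\theta_i-\theta_j)^T(\phi_i-\phi_j)$ with $i\ne j$ are positive, and corresponding triangles have the same orientation.

For a constant fault, the characteristic polynomial of $-G\rho A^T$ is $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$, where $c_k=\sum_{\#J=k}\det(A_J^TG_J)\prod_{j\in J}\rho_j$ and $J$ selects columns. For small $\varepsilon>0$, these determinants are positive and of order $\varepsilon^{k-1}$. Hence $c_1c_2>c_3>0$ whenever at least three $\rho_j$ are positive. Every constant rank-preserving fault therefore gives a stable loop.

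However,
\[
(\theta_2-\theta_1)(\phi_2-\phi_1)^T+(\theta_4-\theta_3)(\phi_4-\phi_3)^T=\begin{bmatrix}8&-2\\2&-1\end{bmatrix}
\]
has a negative eigenvalue. By the Lie product formula, the pairs $(\theta_i-\theta_j,\phi_i-\phi_j)$ fail to be non-expanding. By Lemma~\ref{L2} and continuity of the spectral radius, for every sufficiently small $\varepsilon$ some periodic fault with all $\rho_j>0$ makes the loop unstable.

\section{Conclusion}
The sign of a scalar gain has a finite multivariable counterpart that remains valid under arbitrarily fast and deep loss of actuator effectiveness. For constant gains it gives an overshoot bound independent of the plant and a decay rate linear in the remaining authority. With three or more outputs, auxiliary matrices cannot certify it, whereas auxiliary norms can. For a fixed number of outputs and many actuators, its information content is $2^{\Theta(n)}m\log m$ bits. The base of this exponential, which lies between $2$ and $3$, remains open. So do the size of the smallest library when $m$ is comparable to $n$ and the best possible margin $\delta$.

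\end{document}
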